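\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\A{{\cal A}}
\def\G{{\cal G}}
\def\DR{{\rm DR}}
\def\LR{{\rm LR}}
\def\KL{{\rm KL}}
\def\a{\alpha}
\def\one{{\bf 1}}

\begin{document}

\title{\bf\Large The Displacement Rank Criterion for Variable Selection with an Arbitrary Response and Independent or Gaussian Covariates of Known Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A selection algorithm produces a nested sequence of subsets of $d$ covariates, and one has to decide where to stop. Suppose that the sequence misses the true model with probability at most $\delta$. We give a resampling criterion which, at a level of order $\sqrt\delta$, misses the true model with probability at most $8\sqrt\delta$. We assume that the irrelevant covariates are i.i.d.\ with a known law and independent of the remaining data, that the algorithm treats the covariates symmetrically, and that its subsets have at most $d/2$ elements. Nothing else is assumed about the response, the noise, the signal strength, the sample size or the dimension. The order $\sqrt\delta$ is optimal. For choosing among $M$ such algorithms with subsets of size at most $K\le d/3$, for instance over a grid of shrinkage parameters, we obtain an error of order $\sqrt{M\delta}\log(2K)$, which is optimal up to the logarithm. A weaker bound holds for Gaussian covariates with a known, well-conditioned covariance matrix, provided that the relevant covariates pass individual tests whose level need not be divided by $d$.
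\end{abstract}

\begin{keywords}
Fictitious covariates, loss rank principle, model selection consistency, shrinkage parameter, stopping rule, variable selection
\end{keywords}

\section{Introduction}\label{secIntro}
Many variable selection methods have two stages. An algorithm such as the Lasso \citep{Tibshirani:96}, least angle regression \citep{Efron:04} or forward regression reduces the $2^d$ subsets of $d$ covariates to a short list. A criterion then picks one member of the list. Much is known about when the first stage succeeds \citep[e.g.,][]{Zhao:06,Wainwright:09}, but the successful shrinkage parameter or stopping time usually depends on unknown quantities. Can the second stage be made to succeed whenever the first does?

\cite{Tran:11} proposed the loss rank (LR) criterion with this aim. It comes from the loss rank principle of \cite{Hutter:07} and \cite{Hutter:10}, which compares the observed data with fictitious data and needs no noise model. Tran proved that the criterion inherits the consistency of the first stage in the Gaussian linear model with fixed $d$. He left open the case where $d$ is much larger than the sample size $n$, and the extension to generalized linear and other models.

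Consistent criteria for growing $d$ are given by \cite{Chen:08}, \cite{Wang:09}, \cite{Kim:12} and \cite{Fan:13}, among others. These results assume a linear or generalized linear model and conditions on the errors. They also require the weakest effect to outweigh the penalty, which is a requirement separate from the success of the first stage. In the linear model, \cite{Chichignoud:16} match the sup-norm bound of an oracle-tuned Lasso up to a constant factor, given a bound on a design constant, and recover the support when the coefficients exceed a multiple of that bound. \cite{Sardy:26} calibrate a penalty at a detection boundary.

We show that when the irrelevant covariates are i.i.d.\ with a known law and independent of the remaining data, none of these extra conditions is needed. The criterion is the following.
\begin{quote}
For each preselected subset, keep its covariates and the response, replace all other covariates by fictitious ones, and run the algorithm again. Select the largest subset that is rarely displaced from the list.
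\end{quote}
Let the list be nested, with subsets of size at most $d/2$, and let it come from any algorithm that treats the covariates symmetrically. If the list misses the true model with probability at most $\delta$, the criterion at a suitable level errs with probability at most $8\sqrt\delta$ (Theorem \ref{thmPath}). The response may be continuous, discrete or censored, and may depend on the relevant covariates in any way. Both probabilities refer to the same sample size and the same signal strength. Hence any recovery threshold proved for such an algorithm with oracle stopping also holds, with the same constant, for a data-driven stopping rule.

Lists that are not nested, such as the Lasso models at $M$ values of the shrinkage parameter, are treated in Theorem \ref{thmSeveral}. The error is then of order $\sqrt{M\delta}$, up to a logarithm of the largest model size. Theorem \ref{thmGauss} gives a weaker bound for correlated Gaussian covariates, with symmetry replaced by a significance condition. Theorem \ref{thmLower} shows that no method can improve on the order $\sqrt{M\delta}$ in general.

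Fictitious covariates are an old device. They appear as probes or pseudovariables in \cite{Stoppiglia:03} and \cite{Wu:07}, as Gaussian covariates in \cite{Davies:19}, and in the knockoffs and conditional randomization tests of \cite{Candes:18}. From the last paper we take the setting of a known covariate law and an unrestricted response. Judging a selection by its persistence under resampling is the idea of stability selection \citep{Meinshausen:10}. These methods are built to limit false selections. To our knowledge, none has been shown to recover the true model whenever an arbitrary first stage does. The closest comparison with an oracle that we know is in coding theory: \cite{Feder:98} merge $M$ decoders of a random code through their rankings and lose a factor $M$ in error probability. In our terms, that is the case where exactly one covariate is known to be relevant.

Section \ref{secLoRP} connects loss ranks with fictitious covariates. Section \ref{secDR} defines the criterion and states the results. Section \ref{secEx} gives examples and Section \ref{secCon} concludes. The theorems are proved in the appendix.

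\section{Loss ranks and fictitious covariates}\label{secLoRP}
The loss rank of a model is the volume of the set of fictitious responses that the model fits at least as well as the observed response $y$. Take the least squares fit on $k$ covariates, and let $R^2>k/n$ be the fraction of $\|y\|^2$ that it explains. The regularized logarithmic loss rank in \cite{Tran:11} is
\[
\LR=\tfrac n2\log\|y\|^2-\tfrac n2\KL\big(\tfrac kn\,\big\|\,R^2\big),
\]
where $\KL$ is the Kullback--Leibler divergence between Bernoulli laws.

The formula has a second reading. Keep $y$ and draw $k$ fictitious covariates with independent standard normal entries. The fraction of $\|y\|^2$ that they explain has the Beta$(\frac k2,\frac{n-k}2)$ law, a fact exploited by \cite{Davies:19}. The Chernoff bound for the event that this fraction exceeds $R^2$ is $\exp\{-\frac n2\KL(\frac kn\|R^2)\}$. So the LR criterion also measures how rarely a subset is beaten by fictitious covariates.

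This reading shows two restrictions. The subset competes with one fictitious subset, although it was found by a search among $d$ covariates. Also, the contest is decided by squared loss. We remove both restrictions by letting the selection algorithm decide the contest.

Write $X=(X_1,\dots,X_d)$ for the columns of a random design and $[d]=\{1,\dots,d\}$. The response $y$ is any random element. For $I\subseteq[d]$, let $X_I$ and $X_{-I}$ be the columns inside and outside $I$. Let $X^I$ be the design in which the columns in $I$ are replaced by fictitious ones. Except in Section \ref{secGauss}, these are fresh independent draws from a known law $Q$. The true model is a non-random set $S^*\subseteq[d]$ of size $d^*$, and $N=[d]\setminus S^*$.

\section{The DR criterion}\label{secDR}
A {\em path} is a measurable map $\A$ that assigns to $(X,y)$ a family of subsets of $[d]$. The family must be totally ordered by inclusion, contain $\emptyset$, and have members of size at most a fixed number $K\ge1$. Any ranking of the covariates gives a path through its first $K$ initial segments. Examples are the order of entry in forward regression or in a penalized likelihood method, and the order of importance in a random forest.

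\subsection{The DR criterion}
The {\em displacement rank} of a set $T\subseteq[d]$ is
\begin{equation}\label{eqDR}
\DR(T)=\P\big(T\notin\A(X^{[d]\setminus T},y)\,\big|\,X,y\big).
\end{equation}
It depends on the data only through $(X_T,y)$. For a level $\a\in(0,1)$, the DR criterion selects
\begin{equation}\label{eqRule}
\hat S=\text{the largest } T\in\A(X,y)\text{ with }\DR(T)\le\a .
\end{equation}
This set exists because $\DR(\emptyset)=0$. The rule does not stop at the first set that fails, since small initial segments may be unstable even when the true model is stable.

\subsection{Model selection consistency along a path}
We make the following assumptions, in which $0<\delta<1$.
\begin{itemize}
\item[(A1)] $\P(S^*\notin\A(X,y))\le\delta$.
\item[(A2)] The columns $X_j$, $j\in N$, are i.i.d.\ with law $Q$ and independent of $(X_{S^*},y)$.
\item[(A3)] The path is symmetric: permuting the columns of $X$ relabels the sets in $\A(X,y)$ by the same permutation.
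\end{itemize}

\paradot{Comments}
Assumption (A1) says that an oracle could stop at the true model. It implies $d^*\le K$. Assumption (A2) leaves the joint law of $(X_{S^*},y)$ free. In particular, the relevant covariates may be dependent, and the errors need not be independent or have moments.

Assumption (A3) can always be arranged. Attach an independent uniform label to each column, regard the label as part of the column, and run the algorithm on the columns sorted by label. Return $\{\emptyset\}$ if two labels coincide. This preserves any guarantee (A1) that holds for every ordering of the covariates. Other randomness used by the algorithm can be included in $y$.

The main step is a lemma on independent samples. It says that a pattern which appears once by chance must also have a fair chance of appearing twice.

\begin{lemma}\label{lemTwo}
Let $Z_1,\dots,Z_m$ be i.i.d.\ and let $L<m$. Suppose that each non-empty $B\subseteq[m]$ with $|B|\le L$ is declared a witness or not by a measurable rule that depends only on the multiset $\{Z_j:j\in B\}$. Let $V$ be the number of witnesses that are minimal under inclusion. Then
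\[
\P(V\ge2)\ \ge\ \tfrac12\Big(1-\frac Lm\Big)^2\,\P(V\ge1)^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $i$ such that $[i]$ contains a witness, with $\tau=\infty$ if there is none. Put $F=\{\tau\le m-1\}$ and $q=\P(F)$. If there is a witness, it avoids at least $m-L$ indices. Exchangeability therefore gives
\[
q=\frac1m\sum_{i=1}^m\P\big([m]\setminus\{i\}\text{ contains a witness}\big)\ \ge\ \Big(1-\frac Lm\Big)\P(V\ge1).
\]
Let $g_i=\P(F\mid Z_1,\dots,Z_i)$ for $0\le i\le m-1$. On $\{\tau=i\}$ some minimal witness contains $i$. If $[m]\setminus\{i\}$ also contains a witness, then $V\ge2$. Given $Z_1,\dots,Z_i$, the sample indexed by $[m]\setminus\{i\}$ consists of $Z_1,\dots,Z_{i-1}$ and $m-i$ fresh variables. It contains a witness with probability $g_{i-1}$. Hence
\[
\P(V\ge2)\ge\E[g_{\tau-1}\one_F].
\]
For $u\ge0$, let $\nu$ be the first $i\le m-1$ with $g_i\le u$, or $\infty$ if there is none. Then
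\[
\P(F,\ g_{\tau-1}\le u)\le\sum_{i=0}^{m-1}\P(F,\ \nu=i)=\sum_{i=0}^{m-1}\E[g_i\one_{\{\nu=i\}}]\le u .
\]
It follows that $\E[g_{\tau-1}\one_F]\ge\int_0^q(q-u)\,du=q^2/2$.
\end{proof}

The lemma is related to the edge-statistics bounds of \cite{Fox:20}, who control the probability that a random vertex set spans a prescribed number of hyperedges by exposing its vertices one at a time.

\begin{theorem}[Consistency of the DR criterion]\label{thmPath}
Let $K<d$. Under (A1)--(A3), the set $\hat S$ in \eqref{eqRule} satisfies
\begin{equation}\label{eqPath}
\P(\hat S\ne S^*)\ \le\ \frac\delta\a+\frac{2\a}{(1-\a)(1-K/d)^2}.
\end{equation}
In particular, if $K\le d/2$ and $\a=\sqrt\delta/4$, then $\P(\hat S\ne S^*)\le8\sqrt\delta$.
\end{theorem}

The true model has a small rank because replacing irrelevant covariates does not change the law of the data. If overfitted sets of small rank were common, Lemma \ref{lemTwo} would often produce two that are not nested. A path cannot contain both, so one of them would be displaced.

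The level $\a$ plays the role of a significance level, and \eqref{eqPath} holds whether or not $\delta$ is known. Consider any sequence of problems with $K\le d/2$ and $\delta_n\to0$, with $d$ and $d^*$ growing in any way. A fixed $\a\le1/2$ gives a limiting error of at most $16\a$. Any $\a_n\to0$ with $\delta_n/\a_n\to0$ gives $\P(\hat S=S^*)\to1$.

\subsection{Several paths and the shrinkage parameter}\label{secSeveral}
The models of a regularization procedure need not be nested. We therefore allow $M$ paths $\A_1,\dots,\A_M$, and assume (A1) for only one of them, whose index is non-random but unknown. If $S_\lambda$ is the model at shrinkage parameter $\lambda$, a grid $\lambda_1,\dots,\lambda_M$ gives the paths $\A_b=\{\emptyset,S_{\lambda_b}\}$, where $S_{\lambda_b}$ is omitted if it has more than $K$ elements. The paths may also come from different algorithms or losses.

A wrong set can now omit relevant covariates and include irrelevant ones at the same time. Replacing its whole complement would then change the law of the data. We instead compare sets in pairs and replace only a fraction of the other covariates.

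Let $U\ne T$ and $|U|\le|T|\le K$. Put
\begin{equation}\label{eqScale}
\ell=|T\setminus U|\ge1,\qquad c=\lceil\log_2\ell\rceil,\qquad t_c=2^{-c-1}.
\end{equation}
Then $\frac14<t_c\ell\le\frac12$, and $c$ takes at most
\[
J=1+\lceil\log_2K\rceil
\]
values. Let $I$ contain each index outside $T\cup U$ independently with probability $t_c$. Define
\[
\DR_b(T|U)=\P\big(T\notin\A_b(X^I,y)\,\big|\,X,y\big),
\]
where the probability is over $I$ and the fictitious columns.

Call a set a {\em candidate} if it belongs to some $\A_b(X,y)$. A set $T$ is {\em accepted} if there is a $b$ such that $T\in\A_b(X,y)$ and
\begin{equation}\label{eqAccept}
\DR_b(T|U)\le\a\quad\text{for all candidates }U\ne T\text{ with }|U|\le|T| .
\end{equation}
The empty set is always accepted. Let $\tilde S$ be any accepted set of largest size.

\begin{theorem}[Choosing among several paths]\label{thmSeveral}
Let $K\le d/3$. Assume (A2), assume (A3) for all $M$ paths, and assume (A1) for at least one. Then
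\[
\P(\tilde S\ne S^*)\ \le\ J\Big(\frac{3\delta}\a+1296\,M\a\Big).
\]
For $\a=\frac1{20}\sqrt{\delta/M}$ the bound is at most $125\,J\sqrt{M\delta}$.
\end{theorem}

For example, suppose that $d\to\infty$, that $M$ is at most a power of $\log d$, and that some grid point fails with probability at most $d^{-\epsilon}$ for some fixed $\epsilon>0$. Then $\a=\exp(-\sqrt{\log d})$ gives consistency without knowledge of $\epsilon$. Under (A2), this applies to any symmetric regularization procedure, in generalized linear models or elsewhere.

\subsection{Correlated covariates}\label{secGauss}
In this subsection the fictitious columns of $X^I$ are drawn from the conditional law of $X_I$ given $X_{-I}$, using fresh randomness. The definition of $\tilde S$ is otherwise unchanged. We replace (A2) and (A3) as follows.
\begin{itemize}
\item[(A2$'$)] The rows of $X$ are i.i.d.\ from a known Gaussian law whose covariance matrix has condition number at most $\kappa$. Given $X_{S^*}$, the response $y$ is independent of $X_N$.
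\item[(A3$'$)] For all $b$ and $j$, almost surely
\[
\P\big(j\text{ lies in a member of }\A_b(X^{\{j\}},y)\,\big|\,X,y\big)\le\gamma .
\]
\end{itemize}

Any path can be made to satisfy (A3$'$). Choose a loss $L_j(X,y)$ for each covariate, and let
\[
p_j(X,y)=\P\big(L_j(X^{\{j\}},y)\le L_j(X,y)\,\big|\,X,y\big).
\]
This loss rank is the conditional randomization $p$-value of \cite{Candes:18}. Delete from the path every set that contains a $j$ with $p_j>\gamma$. A fictitious column has $p_j\le\gamma$ with conditional probability at most $\gamma$, so (A3$'$) holds. The deletion increases $\delta$ by at most $\P(\max_{j\in S^*}p_j>\gamma)$.

\begin{theorem}[Gaussian covariates]\label{thmGauss}
Assume (A2$'$) and (A3$'$), and assume (A1) for at least one of the $M$ paths. Then
\[
\P(\tilde S\ne S^*)\ \le\ J\Big(\frac{3\delta}\a+190\,M\a^{1/\kappa}+7M\gamma\Big).
\]
\end{theorem}

The individual tests need only a level $\gamma=o(1/(MJ))$, whereas a Bonferroni correction would need $\gamma=o(1/d)$. With such a $\gamma$ and bounded $\kappa$, the consistency statement after Theorem \ref{thmSeveral} remains valid, with $\delta$ referring to the paths after deletion.

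\paradot{Computation}
Each displacement rank can be estimated by its frequency in $r$ independent runs of the algorithm. At most $M^2(K+1)^2$ ranks are needed. By Chernoff bounds, outside an event of probability $M^2(K+1)^2e^{-r\a/6}$, all ranks at most $\a/2$ have estimates at most $\a$, and all ranks above $2\a$ have estimates above $\a$. For $\a<1/2$, Theorems \ref{thmPath}--\ref{thmGauss} therefore hold for the simulated criteria after adding this probability, replacing $\a$ by $\a/2$ in the term with $\delta$, and replacing $\a$ by $2\a$ elsewhere. The number of runs required is polynomial in $M$, $K$ and $1/\a$.

\subsection{Optimality}
The square root and the dependence on $M$ cannot be avoided, even by an estimator that is not restricted to the preselected sets.

\begin{theorem}[Lower bound]\label{thmLower}
Let $M\ge1$, $d\ge3$ and $0<\delta<1$. There are a law $Q$ and $M$ symmetric paths with $K=1$ that have the following property. For every estimator $\bar S$, possibly randomized, there are a set $S^*$ and a law of $(X,y)$ satisfying (A2), and (A1) for one of the paths, such that
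\[
\P(\bar S\ne S^*)\ \ge\ 0.3\min\{1,\sqrt{M\delta}\}.
\]
\end{theorem}

Thus the bound $8\sqrt\delta$ in Theorem \ref{thmPath} is optimal up to a constant, and Theorem \ref{thmSeveral} is optimal up to a constant times $J$. A nested list can be searched at a cost that does not grow with its length. For a growing number of unrelated procedures, the consistency of one of them is not enough in general, and the rate $M\delta\to0$ is necessary.

\section{Examples}\label{secEx}

\paradot{Example 1: marginal screening}
Rank the covariates by marginal $p$-values that are uniform, given $y$, for a column with law $Q$. The set $T_k$ of the $k$ best covariates stays on the path when all $d-k$ fictitious $p$-values exceed the $k$th smallest observed one, $p_{(k)}$. Hence
\[
\DR(T_k)=1-(1-p_{(k)})^{d-k},
\]
and \eqref{eqRule} is a close variant of the step-up procedure of \cite{Hochberg:88}. The correction for searching among $d$ covariates arises without being specified. Theorem \ref{thmPath} shows that the same construction works when the ranking of a covariate depends on all the others in an arbitrary way.

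\paradot{Example 2: exchangeability is not enough}
Let $n=1$ and let $(X_1,\dots,X_d)$ be a uniform random permutation of $1,\dots,d$. Let the path consist of $\emptyset$ and $\{j:X_j=y\}$. It always contains the true model if $y$ is uniform on $[d]$ and independent of $X$, and also if $y=X_j$ for some $j$. The average of the latter $d$ laws equals the former law. Every estimator therefore errs with probability at least $1/2$ in one of these cases. So the i.i.d.\ assumption cannot be replaced by a known exchangeable design.

\paradot{Example 3: a path that ignores the data}
The constant path $\{\emptyset,\{1\}\}$ always contains the true model in the Gaussian regression $y=\beta X_1+\varepsilon$. No estimator can distinguish $\beta=0$ from arbitrarily small $\beta\ne0$. Some condition such as (A3) or (A3$'$) is thus needed to ensure that the path has learned the true model from the data.

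\section{Conclusions and outlook}\label{secCon}
When the irrelevant covariates are i.i.d.\ with a known law and independent of the remaining data, a symmetric nested path that contains the true model can be stopped there. This requires no response model, no additional observations and no stronger signal. The error probability changes from $\delta$ to order $\sqrt\delta$, which is unavoidable in general. Similar guarantees hold for grids of shrinkage parameters and, under a significance condition, for correlated Gaussian covariates.

The results concern random designs and a new criterion. They do not assert that the LR criterion itself is consistent in high dimensions. We have not optimized the constants or studied numerical performance. It remains open whether the factor $J$ and the exponent $1/\kappa$ can be removed, and how accurately an unknown covariate law must be estimated.

\section*{Appendix}

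\begin{proof}[Proof of Theorem \ref{thmPath}]
If $S^*$ is on the path and $\DR(S^*)\le\a$, then $\hat S\supseteq S^*$, because the path is nested. In that case an error requires a set $T\supsetneq S^*$ with $\DR(T)\le\a$.

\paradot{No underestimation}
By (A2), $\DR(S^*)=\P(S^*\notin\A(X,y)\mid X_{S^*},y)$. Write $D$ for this variable. Then $\E D\le\delta$ and
\[
\P\big(S^*\notin\A(X,y)\text{ or }D>\a\big)=\E\big[\one_{\{D>\a\}}+D\one_{\{D\le\a\}}\big]\le\delta/\a .
\]

\paradot{No overestimation}
Condition on $(X_{S^*},y)$. Call a non-empty $B\subseteq N$ a witness if $\DR(S^*\cup B)\le\a$. Since $\a<1$, a witness has at most $K-d^*$ elements. By (A3), and because the fictitious columns are i.i.d., being a witness depends only on the multiset of columns indexed by $B$. Let $V$ be the number of minimal witnesses and $p=\P(V\ge1)$. Lemma \ref{lemTwo} applies with $m=d-d^*$ and $L=K-d^*$. As $L/m\le K/d$, it gives
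\begin{equation}\label{eqLow}
\P(V\ge2)\ge\tfrac12(1-K/d)^2p^2 .
\end{equation}

The event $W_B$ that $B$ is a minimal witness is determined by $X_B$. By (A2),
\[
\P\big(S^*\cup B\in\A(X,y)\mid X_B\big)=1-\DR(S^*\cup B)\ge1-\a\quad\text{on }W_B .
\]
Distinct minimal witnesses are not nested, so at most one of them has $S^*\cup B\in\A(X,y)$. Therefore
\[
p\ \ge\ \sum_B\P\big(W_B,\ S^*\cup B\in\A(X,y)\big)\ \ge\ (1-\a)\E V .
\]
Thus $\P(V\ge2)\le\E V-p\le\a p/(1-\a)$. Comparison with \eqref{eqLow} yields
\[
p\le\frac{2\a}{(1-\a)(1-K/d)^2}.
\]
Averaging over $(X_{S^*},y)$ proves \eqref{eqPath}. If $K\le d/2$ and $\a\le1/2$, its right side is at most $\delta/\a+16\a$, which gives the last claim.
\end{proof}

For Gaussian covariates we need the following consequence of two classical inequalities.

\begin{lemma}\label{lemBorell}
Let $(Y_1,Y_2)$ be a Gaussian vector whose covariance matrix has condition number at most $\kappa$. If $f$ and $g$ are measurable with values in $[0,1]$, then
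\[
\E[f(Y_1)g(Y_2)]\ge\big(\E f(Y_1)\,\E g(Y_2)\big)^{(\kappa+1)/2}.
\]
\end{lemma}

\begin{proof}
Put $\rho=(\kappa-1)/(\kappa+1)$. Wielandt's inequality \citep[Section 7.4]{Horn:13} states that
\[
(u^\top Cv)^2\le\rho^2(u^\top Cu)(v^\top Cv)
\]
if $u$ and $v$ are orthogonal and $C$ is positive definite with condition number at most $\kappa$. So all canonical correlations of $Y_1$ and $Y_2$ are at most $\rho$. If $\rho=0$, the two vectors are independent and the claim is clear. Assume $\rho>0$.

The reverse hypercontractive inequality of \cite{Borell:82}, in its two-function form \citep[see also][]{Mossel:06}, states the following. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho$ times the identity, and $f,h\ge0$, then
\begin{equation}\label{eqBorell}
\E[f(\xi)h(\xi')]\ge\big(\E[f(\xi)^{1-\rho}]\,\E[h(\xi')^{1-\rho}]\big)^{1/(1-\rho)} .
\end{equation}
Apply invertible affine maps to $Y_1$ and $Y_2$, and pad the shorter vector with independent coordinates. We may then assume that both are standard, with diagonal cross-covariance whose entries $\rho_i$ lie in $[0,\rho]$. Such a pair can be realized as
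\[
Y_1=\xi,\qquad Y_{2,i}=(\rho_i/\rho)\,\xi_i'+(1-\rho_i^2/\rho^2)^{1/2}\zeta_i ,
\]
with $\zeta$ an independent standard Gaussian vector. Use \eqref{eqBorell} with $h(\xi')=\E[g(Y_2)\mid\xi']$. The claim follows because $x^{1-\rho}\ge x$ on $[0,1]$ and $1/(1-\rho)=(\kappa+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmSeveral} and \ref{thmGauss}]
Under either (A2) or (A2$'$), for each fixed $I\subseteq N$,
\begin{equation}\label{eqExch}
X\text{ and }X^I\text{ are i.i.d.\ given }(X_{-I},y).
\end{equation}
Let $\A_a$ be a path that satisfies (A1).

\paradot{No underestimation}
For $0\le c<J$, let $I_c$ contain each index of $N$ independently with probability $t_c$. Put
\[
D_c=\P\big(S^*\notin\A_a(X^{I_c},y)\mid X,y\big).
\]
By \eqref{eqExch}, $\E D_c\le\delta$. Take any $U\ne S^*$ with $|U|\le d^*$, and let $\ell$ and $c$ be as in \eqref{eqScale} with $T=S^*$. Since $|U\setminus S^*|\le\ell$,
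\[
\P(I_c\cap U=\emptyset)\ge1-t_c\ell\ge\tfrac12 .
\]
Conditionally on this event, $I_c$ has the law of the set $I$ in the definition of $\DR_a(S^*|U)$. Hence $\DR_a(S^*|U)\le2D_c$, simultaneously for all such $U$. By Markov's inequality,
\begin{equation}\label{eqUnder}
\P(S^*\text{ is not accepted})\le\delta+2J\delta/\a\le3J\delta/\a .
\end{equation}

\paradot{No overestimation}
Let $W_{b,c}$ be the event that some $T\in\A_b(X,y)$ satisfies
\begin{equation}\label{eqBad}
T\ne S^*,\quad|T|\ge d^*,\quad\lceil\log_2|T\setminus S^*|\rceil=c,\quad\DR_b(T|S^*)\le\a .
\end{equation}
Suppose that $S^*$ is accepted and $\tilde S\ne S^*$. Then $|\tilde S|\ge d^*$, and \eqref{eqAccept} with $U=S^*$ shows that one of the $MJ$ events $W_{b,c}$ occurs. In view of \eqref{eqUnder}, it suffices to show that $\P(W_{b,c})$ is at most $1296\a$ in Theorem \ref{thmSeveral}, and at most $7\gamma+190\a^{1/\kappa}$ in Theorem \ref{thmGauss}.

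Fix $b$ and $c$, write $t=t_c$, and condition on $(X_{S^*},y)$ from now on. Regard $W=W_{b,c}$ as a set of designs, and put $p=\P(X\in W)$. We may assume $p>0$. For $x\in W$, let $T(x)$ be the smallest member of $\A_b(x,y)$ that satisfies \eqref{eqBad}, and let $B(x)=T(x)\setminus S^*$.

\medskip\noindent{\em Step 1: two designs in conflict.}
Place each index of $N$ independently in $H_1$ with probability $t$, in $H_2$ with probability $t$, and otherwise in neither. Put $H=H_1\cup H_2$. Let $Y$ have the law of $X$ and be independent of $(H_1,H_2)$. With independent fictitious draws, set
\[
X'=Y^{H_2},\qquad X''=Y^{H_1}.
\]
For $i=1,2$, let $F_i$ be the set of $x\in W$ for which $B(x)\cap H$ is a single index that belongs to $H_i$. Put
\[
\Lambda=\P(X'\in F_1,\ X''\in F_2).
\]
On the event in this probability, $T(X')$ meets $H_1$ but not $H_2$, and $T(X'')$ meets $H_2$ but not $H_1$. These two sets are not nested, so at least one is missing from $\A_b(Y,y)$.

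By \eqref{eqExch}, $(X',Y,H_2)$ has the law of $(X,X^{H_2},H_2)$ with $H_2$ independent of $X$. Given $X\in W$ and $H_2\cap B(X)=\emptyset$, the set $H_2$ has the law used to define $\DR_b(T(X)|S^*)$. Therefore
\[
\P\big(X'\in F_1,\ T(X')\notin\A_b(Y,y)\big)\le\E\big[\one_W(X)\,\DR_b(T(X)|S^*)\big]\le\a p .
\]
The same bound holds for $X''$ and $F_2$, and so
\begin{equation}\label{eqUp}
\Lambda\le2\a p .
\end{equation}

\medskip\noindent{\em Step 2: conditioning on the common columns.}
Let $\G$ be generated by $H$ and $Y_{-H}$. For $j\in H$ and $A\subseteq H$, put
\[
\pi_j=\P\big(Y\in W,\ B(Y)\cap H=\{j\}\mid\G\big),\qquad \pi(A)=\sum_{j\in A}\pi_j,\qquad\pi=\pi(H).
\]
If $Y\in W$ and $\ell=|B(Y)|$, then $z=2t\ell\in(\frac12,1]$. Given $Y$, the probability that $|B(Y)\cap H|=1$ is
\[
z(1-z/\ell)^{\ell-1}\ge ze^{-z}\ge0.3 ,
\]
where the power is read as $1$ if $\ell=1$. Hence
\begin{equation}\label{eqPi}
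\E\pi\ge0.3\,p .
\end{equation}
Given $\G$, each index of $H$ belongs to $H_1$ or $H_2$ according to an independent fair coin. Consequently
\begin{equation}\label{eqSplit}
\E[\pi(H_1)\pi(H_2)]=\tfrac14\,\E\Big[\pi^2-\sum_{j\in H}\pi_j^2\Big].
\end{equation}

Now condition on $\G$ and $(H_1,H_2)$. The design $X'$ is generated from $Y_{H_1}$ and fresh randomness, and $X''$ from $Y_{H_2}$ and independent fresh randomness. The conditional probability of $\{X'\in F_1,X''\in F_2\}$ therefore has the form
\begin{equation}\label{eqfg}
\E\big[f(Y_{H_1})g(Y_{H_2})\mid\G,H_1,H_2\big],
\end{equation}
with $f$ and $g$ taking values in $[0,1]$. By \eqref{eqExch}, both $X'$ and $X''$ have the conditional law of $Y$. So the conditional means of $f$ and $g$ are $\pi(H_1)$ and $\pi(H_2)$.

\medskip\noindent{\em Step 3: the case of Theorem \ref{thmSeveral}.}
Here $Y_{H_1}$ and $Y_{H_2}$ are conditionally independent, so $\Lambda$ equals \eqref{eqSplit}. By (A3), $W$ is invariant and $B(\cdot)$ is equivariant under permutations of $N$. The columns in $H$ are i.i.d.\ given $\G$, so $\pi_j=\pi/|H|$ for $j\in H$. Thus
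\[
\Lambda\ge\tfrac18\,\E\big[\pi^2\one_{\{|H|\ge2\}}\big]\ge\tfrac18\big(\E\big[\pi\one_{\{|H|\ge2\}}\big]\big)^2 .
\]
For $Y\in W$ we have $|N\setminus B(Y)|\ge d-2K\ge K\ge\ell$. Given $Y$, the event $H\setminus B(Y)\ne\emptyset$ is independent of $H\cap B(Y)$ and has probability at least $1-e^{-z}\ge0.39$. It follows that
\[
\E\big[\pi\one_{\{|H|\ge2\}}\big]\ge0.3\cdot0.39\,p\ge p/9 .
\]
Hence $\Lambda\ge p^2/648$, and \eqref{eqUp} gives $p\le1296\a$.

\medskip\noindent{\em Step 4: the case of Theorem \ref{thmGauss}.}
Let $\Sigma$ be the covariance matrix of a row of $X$. Given $\G$, the rows of $Y_H$ are independent Gaussian vectors with covariance matrix $((\Sigma^{-1})_{HH})^{-1}$. By eigenvalue interlacing, its condition number is at most $\kappa$. Put $s=(\kappa+1)/2$. Lemma \ref{lemBorell} bounds \eqref{eqfg} below by $(\pi(H_1)\pi(H_2))^s$; this bound is trivial if $H_1$ or $H_2$ is empty. By Jensen's inequality,
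\begin{equation}\label{eqJensen}
\Lambda\ge\big(\E[\pi(H_1)\pi(H_2)]\big)^s .
\end{equation}
For $j\in N$, (A3$'$) and \eqref{eqExch} show that, given $Y_{-j}$, the index $j$ lies in a member of $\A_b(Y,y)$ with probability at most $\gamma$. Hence $\pi_j\le\gamma$ for $j\in H$. With $\bar\pi=\E\pi$, the quantity \eqref{eqSplit} is then at least $(\bar\pi^2-\gamma\bar\pi)/4$.

If $\bar\pi<2\gamma$, then $p\le7\gamma$ by \eqref{eqPi}. Otherwise \eqref{eqUp}, \eqref{eqPi} and \eqref{eqJensen} give
\[
(\bar\pi^2/8)^s\le2\a p\le7\a\bar\pi .
\]
Since $2s-1=\kappa$ and $1\le s\le\kappa$, we get $\bar\pi^\kappa\le7\cdot8^s\a\le56^\kappa\a$. Thus $p\le\bar\pi/0.3\le190\,\a^{1/\kappa}$.

In both cases, averaging over $(X_{S^*},y)$ gives the required bound on $\P(W_{b,c})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLower}]
Take $n=1$. Let $X_1,\dots,X_d$ be i.i.d.\ uniform on the circle $\mathbb R/\mathbb Z$, and write $|\cdot|$ for the distance to $0$ on the circle. For $b\in[M]$, let $\A_b$ consist of $\emptyset$ and $\{j\}$, where $j$ minimizes $|y-b/M-X_j|$. If the minimizer is not unique, let $\A_b=\{\emptyset\}$. These paths are symmetric. Put
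\[
w=\min\{1,\sqrt{M\delta}\},\qquad h=\frac w{Md}.
\]

Under the law $\P_0$, let $y$ be uniform and independent of $X$. Then $S^*=\emptyset$ belongs to every path. Under $\P_{b,j}$, let $S^*=\{j\}$ and
\[
y=X_j+b/M+e .
\]
Here $e$ is independent of $X$, equals $0$ with probability $1-w$, and is otherwise uniform on $[-h/2,h/2]$. Up to a null event, $\A_b$ misses $\{j\}$ only if $e\ne0$ and another covariate lies within $h/2$ of $y-b/M$. This has probability at most $wdh=w^2/M\le\delta$. So all these laws satisfy the assumptions.

Let $C$ be the number of pairs $(b,j)$ with $|y-b/M-X_j|\le h/2$. The $M$ arcs involved are disjoint, so $C$ is binomial with parameters $d$ and $w/d$ under $\P_0$. Hence
\[
\P_0(C\ge1)\ge1-\exp(-w)\ge0.6\,w .
\]
Let $\bar\P$ be the average of the $Md$ laws $\P_{b,j}$. The part of $\bar\P$ with $e\ne0$ has density $wC/(Mdh)=C$ with respect to $\P_0$. Therefore
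\[
\bar\P(\bar S=\emptyset)\ge\E_0\big[C\one_{\{\bar S=\emptyset\}}\big]\ge0.6\,w-\P_0(\bar S\ne\emptyset).
\]
Either $\P_0(\bar S\ne\emptyset)\ge0.3\,w$, or $\P_{b,j}(\bar S=\emptyset)\ge0.3\,w$ for some $(b,j)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borell(1982)]{Borell:82}
Borell C. (1982). Positivity improving operators and hypercontractivity. {\em Mathematische Zeitschrift}, 180, 225--234.

\bibitem[Cand\`es et~al.(2018)]{Candes:18}
Cand\`es E., Fan Y., Janson L. and Lv J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. {\em Journal of the Royal Statistical Society, Series B}, 80, 551--577.

\bibitem[Chen and Chen(2008)]{Chen:08}
Chen J. and Chen Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\em Biometrika}, 95, 759--771.

\bibitem[Chichignoud et~al.(2016)]{Chichignoud:16}
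Chichignoud M., Lederer J. and Wainwright M. J. (2016). A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. {\em Journal of Machine Learning Research}, 17. arXiv:1410.0247.

\bibitem[Davies and D\"umbgen(2019)]{Davies:19}
Davies L. and D\"umbgen L. (2019). A model-free approach to linear least squares regression with exact probabilities and applications to covariate selection. arXiv preprint.

\bibitem[Efron et~al.(2004)]{Efron:04}
Efron B., Hastie T., Johnstone I. and Tibshirani R. (2004). Least angle regression. {\em The Annals of Statistics}, 32, 407--499.

\bibitem[Fan and Tang(2013)]{Fan:13}
Fan Y. and Tang C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. {\em Journal of the Royal Statistical Society, Series B}, 75, 531--552.

\bibitem[Feder and Lapidoth(1998)]{Feder:98}
Feder M. and Lapidoth A. (1998). Universal decoding for channels with memory. {\em IEEE Transactions on Information Theory}, 44, 1726--1745.

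\bibitem[Fox and Sauermann(2020)]{Fox:20}
Fox J. and Sauermann L. (2020). A completion of the proof of the edge-statistics conjecture. {\em Advances in Combinatorics}, 2020:4.

\bibitem[Hochberg(1988)]{Hochberg:88}
Hochberg Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. {\em Biometrika}, 75, 800--802.

\bibitem[Horn and Johnson(2013)]{Horn:13}
Horn R. A. and Johnson C. R. (2013). {\em Matrix Analysis}, 2nd edition. Cambridge University Press.

\bibitem[Hutter(2007)]{Hutter:07}
Hutter M. (2007). The loss rank principle for model selection. In {\em Proc.\ 20th Annual Conference on Learning Theory}, 589--603. Springer.

\bibitem[Hutter and Tran(2010)]{Hutter:10}
Hutter M. and Tran M. N. (2010). Model selection with the loss rank principle. {\em Computational Statistics and Data Analysis}, 54, 1288--1306.

\bibitem[Kim et~al.(2012)]{Kim:12}
Kim Y., Kwon S. and Choi H. (2012). Consistent model selection criteria on high dimensions. {\em Journal of Machine Learning Research}, 13, 1037--1057.

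\bibitem[Meinshausen and B\"uhlmann(2010)]{Meinshausen:10}
Meinshausen N. and B\"uhlmann P. (2010). Stability selection. {\em Journal of the Royal Statistical Society, Series B}, 72, 417--473.

\bibitem[Mossel et~al.(2006)]{Mossel:06}
Mossel E., O'Donnell R., Regev O., Steif J. E. and Sudakov B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. {\em Israel Journal of Mathematics}, 154, 299--336.

\bibitem[Sardy et~al.(2026)]{Sardy:26}
Sardy S., van Cutsem M. and van de Geer S. (2026). The pivotal information criterion. arXiv:2603.04172.

\bibitem[Stoppiglia et~al.(2003)]{Stoppiglia:03}
Stoppiglia H., Dreyfus G., Dubois R. and Oussar Y. (2003). Ranking a random feature for variable and feature selection. {\em Journal of Machine Learning Research}, 3, 1399--1414.

\bibitem[Tibshirani(1996)]{Tibshirani:96}
Tibshirani R. (1996). Regression shrinkage and selection via the lasso. {\em Journal of the Royal Statistical Society, Series B}, 58, 267--288.

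\bibitem[Tran(2011)]{Tran:11}
Tran M. N. (2011). The loss rank criterion for variable selection in linear regression analysis. {\em Scandinavian Journal of Statistics}, 38, 466--479.

\bibitem[Wainwright(2009)]{Wainwright:09}
Wainwright M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Transactions on Information Theory}, 55, 2183--2202.

\bibitem[Wang et~al.(2009)]{Wang:09}
Wang H., Li B. and Leng C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. {\em Journal of the Royal Statistical Society, Series B}, 71, 671--683.

\bibitem[Wu et~al.(2007)]{Wu:07}
Wu Y., Boos D. D. and Stefanski L. A. (2007). Controlling variable selection by the addition of pseudovariables. {\em Journal of the American Statistical Association}, 102, 235--243.

\bibitem[Zhao and Yu(2006)]{Zhao:06}
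Zhao P. and Yu B. (2006). On model selection consistency of Lasso. {\em Journal of Machine Learning Research}, 7, 2541--2563.

\end{thebibliography}

\end{document}
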